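# An elementary proof of a cluster robust estimate for the preconditioned inverse subspace iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Neymeyr have proved a cluster robust Ritz value estimate for the preconditioned inverse subspace iteration, applied to a pair of symmetric positive definite matrices, under an angle condition on certain auxiliary vectors. Their proof depends on the worst-case analysis of a vector iteration, which reduces a constrained optimization problem to two dimensions. We give a short self-contained proof of the full theorem, with the same convergence factor and no further assumptions. The new iterate is split into its spectral components above and below the current Rayleigh quotient. In a suitable norm, these can be compared by the Cauchy–Schwarz inequality, the triangle inequality and a completion of the square. Neither a worst case nor a two-dimensional problem has to be analyzed. The classical sharp one-step bounds for the vector iteration and the subspace iteration follow as well.

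*Key words and phrases.* Rayleigh quotient, preconditioned inverse iteration, block eigensolvers, cluster robustness.

## 1. Introduction

Discretized self-adjoint elliptic eigenvalue problems have the form $Ax=\lambda Mx$ with symmetric positive definite matrices $A,M\in\mathbb R^{n\times n}$. Usually only the first few of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ are wanted. Given a preconditioner $T\approx A^{-1}$, they can be approximated by the preconditioned inverse subspace iteration

$$\operatorname{span}\{X^{(\ell+1)}\}=\operatorname{span}\big\{X^{(\ell)}-T\big(AX^{(\ell)}-MX^{(\ell)}\widehat\Theta^{(\ell)}\big)\big\}.\tag{1.1}$$

Here the columns of $X^{(\ell)}\in\mathbb R^{n\times s}$ are $M$-orthonormal Ritz vectors, and the diagonal matrix $\widehat\Theta^{(\ell)}$ contains their Ritz values $\vartheta_1^{(\ell)}\le\dots\le\vartheta_s^{(\ell)}$. If $\|I-TA\|_A\le\gamma<1$ and $\vartheta_j^{(\ell)}\in(\lambda_i,\lambda_{i+1})$, then one has the sharp estimate

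$$\frac{\vartheta_j^{(\ell+1)}-\lambda_i}{\lambda_{i+1}-\vartheta_j^{(\ell+1)}}\le\left(\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}\right)^2\frac{\vartheta_j^{(\ell)}-\lambda_i}{\lambda_{i+1}-\vartheta_j^{(\ell)}}\tag{1.2}$$

due to Neymeyr [7, 8] and Knyazev and Neymeyr [5].

Even for $s=1$, the known proofs of (1.2) are demanding. The original one is spread over [7] and [5]. The shorter proof in [6] integrates a gradient flow, and that paper ends by asking for a textbook-level proof. The shortest one known to us is by Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [2] and uses Karush–Kuhn–Tucker theory. All three first show that the slowest convergence occurs in a two-dimensional invariant subspace and then analyze this subspace. The different approaches in [10, 1] concern only the smallest eigenvalue and do not attain the factor in (1.2).

This factor is close to 1 if $\lambda_i$ and $\lambda_{i+1}$ lie in a cluster. Estimates which avoid this defect have been given in [3, 9] and, in a particularly compact form, by Zhou and Neymeyr [11]. Further block iterations are treated in [12].

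### 1.1. The cluster robust estimate

Let $v_1,\dots,v_n$ be $A$-orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. For $j\in\{1,\dots,s\}$ and $i\in\{s,\dots,n-1\}$ we put $m=i-s+j$ and

$$\mathcal X_j^{(\ell)}=\operatorname{span}\{X^{(\ell)}\}\cap\operatorname{span}\{v_1,\dots,v_m,v_{i+1},\dots,v_n\}.\tag{1.3}$$

Let $x_j^{(\ell)}$ be a Ritz vector for the largest Ritz value in $\mathcal X_j^{(\ell)}$. In [11], the quality of a step is measured by a parameter $\widetilde\gamma\in[0,1)$ in the condition

$$\sin\angle_A\big(A^{-1}Mx,\,x_j^{(\ell+1)}\big)\le\widetilde\gamma\,\sin\angle_A\big(A^{-1}Mx,\,x\big),\tag{1.4}$$

where $x\in\mathcal X_j^{(\ell)}\setminus\{0\}$ is an auxiliary vector and $\angle_A$ is the angle in the $A$-inner product. Suppose that $\|I-TA\|_A<1$, that $\lambda_i\le\vartheta_s^{(0)}<\lambda_{i+1}$, and that (1.4) holds for each $\ell<L$. Then the main theorem [11, Theorem 3.5] gives

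$$\frac{\vartheta_j^{(L)}-\lambda_m}{\lambda_{i+1}-\vartheta_j^{(L)}}\le\left(\widetilde\gamma+(1-\widetilde\gamma)\frac{\lambda_m}{\lambda_{i+1}}\right)^{2L}\frac{\vartheta_s^{(0)}-\lambda_m}{\lambda_{i+1}-\vartheta_s^{(0)}}.\tag{1.5}$$

The eigenvalues $\lambda_{m+1},\dots,\lambda_i$ do not enter the convergence factor. The theorem also states that (1.1) preserves the dimension and does not increase any Ritz value. We restate and prove all of its assertions as Theorem 3.4.

### 1.2. Notation

As in [11], we pass to the reciprocal problem by setting

$$H=A^{-1/2}MA^{-1/2},\quad N=A^{1/2}TA^{1/2},\quad \Theta^{(\ell)}=(\widehat\Theta^{(\ell)})^{-1},\quad Y^{(\ell)}=A^{1/2}X^{(\ell)}(\Theta^{(\ell)})^{1/2}.$$

The symmetric positive definite matrix $H$ has the eigenvalues $\mu_k=1/\lambda_k$ and the orthonormal eigenvectors $z_k=A^{1/2}v_k$. The columns of $Y^{(\ell)}$ are orthonormal Ritz vectors of $H$ for the Ritz values $\theta_k^{(\ell)}=1/\vartheta_k^{(\ell)}$. The iteration (1.1) becomes

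$$\operatorname{span}\{Y^{(\ell+1)}\}=\operatorname{span}\big\{Y^{(\ell)}-N\big(Y^{(\ell)}-HY^{(\ell)}(\Theta^{(\ell)})^{-1}\big)\big\},\tag{1.6}$$

and $\|I-N\|=\|I-TA\|_A$, where $\|\cdot\|$ denotes the Euclidean norm and its operator norm. We write

$$\mu(y)=\frac{y^THy}{y^Ty},\qquad q_t(y)=y^T(H-tI)y .$$

Ritz values of $H$ are numbered in descending order. By the Courant–Fischer principle, the $j$-th Ritz value in a subspace $\mathcal Y$ is

$$\theta_j=\max_{\mathcal U\subseteq\mathcal Y,\ \dim\mathcal U=j}\ \ \min_{y\in\mathcal U\setminus\{0\}}\mu(y).\tag{1.7}$$

Our proofs use only (1.7) and elementary linear algebra.

### 1.3. Aim and overview

The decisive step in the proof of (1.5) in [11] is an appeal to [2, Lemmas 4.1 and 4.2]. There one obtains a worst pair of consecutive iterates by compactness, verifies a constraint qualification, and derives a cubic matrix equation from the Karush–Kuhn–Tucker conditions. The signs of its coefficients confine the pair to a two-dimensional invariant subspace. A separate computation gives a bound in this subspace, which is finally transferred to the desired eigenvalues.

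Section 2 replaces this whole argument by a direct comparison of two vector norms. Section 3 deduces the block estimates. The framework of that section, namely the intersections (1.3), the condition (1.4) and the use of (1.7), is taken from [11].

## 2. A direct estimate for a perturbed power step

Following the geometric view of preconditioning in [7, 5, 6, 2], we regard the new iterate as an arbitrary point $w$ of a ball centred at $Hy$. In this section, $\gamma$ is any number in $[0,1)$.

### 2.1. Completing the square

The following computation is used in [2, Section 4] and [11, Lemma 3.1] to prove that the Rayleigh quotient does not decrease. We need it for an arbitrary shift $t>0$.

**Lemma 2.1.** *Let $t>0$ and $y,w\in\mathbb R^n$.*

(a) *It holds that*
$$q_t(w)\ge t^2q_t(y)+t\big(\|Hy-ty\|^2-\|Hy-w\|^2\big).\tag{2.1}$$

(b) *If $y\ne0$, $\mu(y)\ge t$ and $\|Hy-w\|\le\gamma\|Hy-ty\|$, then $w\neq0$ and $\mu(w)\ge t$. The last inequality is strict unless $Hy=ty$.*

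*Proof.* (a) The expression
$$q_t(w)+t\|Hy-w\|^2=(w-ty)^TH(w-ty)+t\|Hy\|^2-t^2y^THy$$
is minimal with respect to $w$ at $w=ty$. This is (2.1).

(b) If $Hy=ty$, then $w=ty$. Otherwise (2.1) gives $q_t(w)\ge t(1-\gamma^2)\|Hy-ty\|^2>0$. □

### 2.2. A one-step estimate across a spectral gap

For $0<b<a$ we define

$$\Delta(t)=\frac{\max\{a-t,\,0\}}{t-b}\qquad(t>b).$$

This function is nonincreasing.

**Theorem 2.2.** *Let $0<b<a$, and let $\mathcal Z$ be an invariant subspace on which $H$ has no eigenvalue in $(b,a)$. Let $y,w\in\mathcal Z$ satisfy $y\ne0$, $\kappa:=\mu(y)>b$ and*
$$\|Hy-w\|\le\gamma\,\|Hy-\kappa y\|.\tag{2.2}$$
*Then $w\ne0$, $\mu(w)\ge\kappa$, and*
$$\Delta(\mu(w))\le\sigma^2\Delta(\kappa)\qquad\text{with}\qquad\sigma=\gamma+(1-\gamma)\frac ba.\tag{2.3}$$

The essential case is $\kappa<a$. We then split $\mathcal Z=\mathcal Z_+\oplus\mathcal Z_-$ into the mutually orthogonal invariant subspaces for the eigenvalues $\ge a$ and $\le b$, and write $v=v_++v_-$ for $v\in\mathcal Z$. The form $q_\kappa$ is positive definite on $\mathcal Z_+$ and negative definite on $\mathcal Z_-$. As is usual for an indefinite inner product, we equip the two parts with the norms

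$$|v_+|=\sqrt{q_\kappa(v_+)},\qquad |v_-|=\sqrt{-q_\kappa(v_-)}.$$

Since $q_\kappa(y)=0$, the old iterate satisfies $|y_-|=|y_+|$. The key observation is that one step reduces the ratio of these two norms to at most $\sigma$.

**Lemma 2.3.** *Under the assumptions of Theorem 2.2, let $\kappa<a$. Then $|w_-|\le\sigma|w_+|$.*

*Proof.* We scale $y$ and $w$ by a common factor so that $|y_+|=|y_-|=1$, and put $r=Hy-\kappa y$. By (2.2), we can write $w=Hy-\gamma e$ with $e\in\mathcal Z$ and $\|e\|\le\|r\|$. Let

$$c=r_+^THy_+=\kappa+\|r_+\|^2,\qquad\delta=\tfrac12\big(\|r_+\|^2+\|e_+\|^2\big).$$

The two expressions for $c$ agree because $Hy_+=\kappa y_++r_+$ and $r_+^Ty_+=|y_+|^2=1$. Expanding $y_\pm$ in eigenvectors shows that

$$c=y_+^T(H-\kappa I)Hy_+\ge a|y_+|^2=a,\qquad |Hy_-|\le b|y_-|=b.\tag{2.4}$$

On $\mathcal Z_+$, the Cauchy–Schwarz inequality for $q_\kappa$ gives

$$|w_+|\ge y_+^T(H-\kappa I)w_+=c-\gamma\,r_+^Te_+\ge c-\gamma\delta.\tag{2.5}$$

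On $\mathcal Z_-$, let $u=Hy_--e_-$. We apply (2.1) with $t=\kappa$ to the pair $y_-,u$, and then use $\|e\|\le\|r\|$:

$$|u|^2\le\kappa\big(\kappa+\|e_-\|^2-\|r_-\|^2\big)\le\kappa\big(\kappa+\|r_+\|^2-\|e_+\|^2\big).$$

In particular, both factors on the right are nonnegative. Their arithmetic mean is $c-\delta$, so that $|u|\le c-\delta$.

Finally, $w_-=(1-\gamma)Hy_-+\gamma u$. The triangle inequality, together with (2.4), $\sigma\le1$ and (2.5), yields

$$|w_-|\le(1-\gamma)b+\gamma(c-\delta)\le\sigma c-\gamma\delta\le\sigma(c-\gamma\delta)\le\sigma|w_+|.\qquad\square$$

*Proof of Theorem 2.2.* Lemma 2.1(b) with $t=\kappa$ gives $w\neq0$ and $\kappa':=\mu(w)\ge\kappa$. If $\kappa'\ge a$, then the left-hand side of (2.3) vanishes. Otherwise $b<\kappa\le\kappa'<a$, and

$$\alpha:=\frac{a-\kappa'}{a-\kappa}\le1\le\frac{\kappa'-b}{\kappa-b}=:\beta .$$

The linear inequalities

$$h-\kappa'\ge\alpha(h-\kappa)\quad(h\ge a),\qquad h-\kappa'\ge\beta(h-\kappa)\quad(h\le b)$$

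follow by comparing slopes, since they are equalities at $h=a$ and $h=b$, respectively. We apply them to the eigenvalues of $H$ on $\mathcal Z$ and use Lemma 2.3:

$$0=q_{\kappa'}(w)\ge\alpha|w_+|^2-\beta|w_-|^2\ge(\alpha-\sigma^2\beta)|w_+|^2 .$$

Lemma 2.3 and $w\ne0$ also imply $w_+\ne0$. Hence $\alpha\le\sigma^2\beta$, which is (2.3). □

*Remark 2.4.* The inequality (2.3) is essentially the one proved in [5, 6, 2]; our contribution is its proof by Lemma 2.3. Splitting into upper and lower spectral components is a standard device for $\gamma=0$; see [4] and [11, Lemma 2.7]. That $\sigma$ is a convex combination of $b/a$ and $1$ is exploited in [2, Appendix II], after the reduction to two dimensions. With the norms $|\cdot|$, this convex combination arises from the triangle inequality in any dimension.

## 3. Cluster robustness of the preconditioned inverse subspace iteration

### 3.1. Preconditioning

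We consider one step of (1.6) with $\|I-N\|\le\gamma<1$ and omit the index $\ell$. Thus $Y'=Y-N(Y-HY\Theta^{-1})$, where $Y^TY=I_s$ and $Y^THY=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)$. The vector iteration embedded in this step, which goes back to [8], is given by the matrix

$$S=H-(I-N)(I-YY^T)H .$$

Indeed, $SY=HY-(I-N)(HY-Y\Theta)=Y'\Theta$, so $S$ maps $\operatorname{span}\{Y\}$ onto $\operatorname{span}\{Y'\}$. The orthogonal projector $I-YY^T$ annihilates $\operatorname{span}\{Y\}$. Therefore, for all $y\in\operatorname{span}\{Y\}$ and $t\in\mathbb R$,

$$\|Hy-Sy\|=\|(I-N)(I-YY^T)(Hy-ty)\|\le\gamma\|Hy-ty\|.\tag{3.1}$$

**Lemma 3.1.** *If $\|I-N\|\le\gamma<1$, then $\operatorname{span}\{Y'\}$ has the dimension $s$, and its Ritz values satisfy $\theta_j'\ge\theta_j$ for $j=1,\dots,s$. These inequalities are strict if $\operatorname{span}\{Y\}$ contains no eigenvector of $H$.*

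*Proof.* Let $\mathcal U_j$ be the span of the first $j$ columns of $Y$. Every nonzero $y\in\mathcal U_j$ has $\mu(y)\ge\theta_j$. By (3.1) and Lemma 2.1(b) with $t=\theta_j$, we have $Sy\ne0$ and $\mu(Sy)\ge\theta_j$, with strict inequality if $y$ is not an eigenvector. Hence $\dim S\mathcal U_j=j$, and the case $j=s$ is the first assertion.

Now choose $y\in\mathcal U_j\setminus\{0\}$ such that $Sy$ minimizes $\mu$ on $S\mathcal U_j\setminus\{0\}$. Then (1.7) gives $\theta_j'\ge\mu(Sy)$, and the other assertions follow. □

*Remark 3.2.* The classical estimate (1.2) is now immediate. Let $\theta_j\in(\mu_{i+1},\mu_i)$, and take $\mathcal Z=\mathbb R^n$, $a=\mu_i$, $b=\mu_{i+1}$. For the vector $y$ chosen at the end of the last proof, (3.1) with $t=\mu(y)$ is the condition (2.2) for $w=Sy$. Thus

$$\Delta(\theta_j')\le\Delta(\mu(Sy))\le\sigma^2\Delta(\mu(y))\le\sigma^2\Delta(\theta_j).$$

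The conversion (3.5) below yields (1.2).

### 3.2. Multistep estimates

The cluster robust estimate holds for any sequence of $s$-dimensional subspaces which satisfies the angle condition, however the sequence is generated.

**Theorem 3.3.** *Let $\mathcal Y^{(0)},\dots,\mathcal Y^{(L)}$ be $s$-dimensional subspaces of $\mathbb R^n$, and let $\theta_1^{(\ell)}\ge\dots\ge\theta_s^{(\ell)}$ be the Ritz values of $H$ in $\mathcal Y^{(\ell)}$. For $j\in\{1,\dots,s\}$, $i\in\{s,\dots,n-1\}$ and $m=i-s+j$, let*
$$\mathcal Z=\operatorname{span}\{z_1,\dots,z_m,z_{i+1},\dots,z_n\},\qquad\mathcal Y_j^{(\ell)}=\mathcal Y^{(\ell)}\cap\mathcal Z .$$
*Then $\dim\mathcal Y_j^{(\ell)}\ge j$. Let $y_j^{(\ell)}$ be a Ritz vector for the smallest Ritz value in $\mathcal Y_j^{(\ell)}$, and let $\widetilde\gamma\in[0,1)$. If $\mu_i\ge\theta_s^{(0)}>\mu_{i+1}$, and if for each $\ell<L$ some $y\in\mathcal Y_j^{(\ell)}\setminus\{0\}$ satisfies*
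$$\sin\angle\big(Hy,\,y_j^{(\ell+1)}\big)\le\widetilde\gamma\,\sin\angle(Hy,\,y),\tag{3.2}$$
*then $\theta_j^{(L)}>\mu_{i+1}$ and*
$$\frac{\mu_m-\theta_j^{(L)}}{\theta_j^{(L)}-\mu_{i+1}}\le\left(\widetilde\gamma+(1-\widetilde\gamma)\frac{\mu_{i+1}}{\mu_m}\right)^{2L}\frac{\mu_m-\theta_s^{(0)}}{\theta_s^{(0)}-\mu_{i+1}}.\tag{3.3}$$

*Proof.* The subspace $\mathcal Z$ has the codimension $s-j$, so that $\dim\mathcal Y_j^{(\ell)}\ge j$. By (1.7), the minimum $\kappa_\ell=\mu(y_j^{(\ell)})$ of $\mu$ on $\mathcal Y_j^{(\ell)}\setminus\{0\}$ satisfies

$$\theta_s^{(\ell)}\le\kappa_\ell\le\theta_j^{(\ell)}.\tag{3.4}$$

Put $a=\mu_m$, $b=\mu_{i+1}$ and $\sigma=\widetilde\gamma+(1-\widetilde\gamma)b/a$. Then $a\ge\mu_i\ge\theta_s^{(0)}>b$, and $H$ has no eigenvalue in $(b,a)$ on $\mathcal Z$. Moreover, $\kappa_0>b$ by (3.4).

Suppose that $\kappa_\ell>b$ for some $\ell<L$. The vector $y$ from (3.2) has $\mu(y)\ge\kappa_\ell>b$. Let $w\in\mathcal Z$ be the orthogonal projection of $Hy$ onto $\operatorname{span}\{y_j^{(\ell+1)}\}$. The orthogonal projection of $Hy$ onto $\operatorname{span}\{y\}$ is $\mu(y)y$. Hence (3.2), multiplied by $\|Hy\|$, reads

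$$\|Hy-w\|\le\widetilde\gamma\,\|Hy-\mu(y)y\|.$$

Theorem 2.2 with $\widetilde\gamma$ in place of $\gamma$ shows that $w\ne0$, that $\kappa_{\ell+1}=\mu(w)>b$, and that

$$\Delta(\kappa_{\ell+1})\le\sigma^2\Delta(\mu(y))\le\sigma^2\Delta(\kappa_\ell).$$

By induction and (3.4), we obtain $\theta_j^{(L)}\ge\kappa_L>b$ and

$$\Delta(\theta_j^{(L)})\le\Delta(\kappa_L)\le\sigma^{2L}\Delta(\kappa_0)\le\sigma^{2L}\Delta(\theta_s^{(0)}).$$

The first term is at least the left-hand side of (3.3). The last term equals the right-hand side because $\theta_s^{(0)}\le a$. □

### 3.3. Multistep estimates with respect to $Ax=\lambda Mx$

Returning to the pair $(A,M)$ gives the main theorem of [11].

**Theorem 3.4** (Zhou and Neymeyr [11, Theorem 3.5]). *Let $A,M\in\mathbb R^{n\times n}$ be symmetric and positive definite. Let the iteration (1.1) start from an $s$-dimensional subspace, and let $\|I-TA\|_A<1$.*

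(a) *All subspaces $\operatorname{span}\{X^{(\ell)}\}$ are $s$-dimensional, and $\vartheta_j^{(\ell+1)}\le\vartheta_j^{(\ell)}$ for $j=1,\dots,s$. These inequalities are strict if $\operatorname{span}\{X^{(\ell)}\}$ contains no eigenvector of $(A,M)$.*

(b) *Let $j\in\{1,\dots,s\}$ and $i\in\{s,\dots,n-1\}$. The subspaces (1.3) satisfy $\dim\mathcal X_j^{(\ell)}\ge j$, and $\mathcal X_j^{(\ell+1)}=A^{-1}M\mathcal X_j^{(\ell)}$ in the case $T=A^{-1}$. For general $T$, let $x_j^{(\ell)}$ be a Ritz vector for the largest Ritz value in $\mathcal X_j^{(\ell)}$, and let $\widetilde\gamma\in[0,1)$. If $\lambda_i\le\vartheta_s^{(0)}<\lambda_{i+1}$, and if for each $\ell<L$ some $x\in\mathcal X_j^{(\ell)}\setminus\{0\}$ satisfies (1.4), then*
$$\frac{\vartheta_j^{(L)}-\lambda_{i-s+j}}{\lambda_{i+1}-\vartheta_j^{(L)}}\le\left(\widetilde\gamma+(1-\widetilde\gamma)\frac{\lambda_{i-s+j}}{\lambda_{i+1}}\right)^{2L}\frac{\vartheta_s^{(0)}-\lambda_{i-s+j}}{\lambda_{i+1}-\vartheta_s^{(0)}}.$$

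*Proof.* We use the substitutions from subsection 1.2. Part (a) follows from Lemma 3.1 by induction on $\ell$.

For (b), let $\mathcal Y^{(\ell)}=\operatorname{span}\{Y^{(\ell)}\}$ in Theorem 3.3. Then $\mathcal Y_j^{(\ell)}=A^{1/2}\mathcal X_j^{(\ell)}$, which gives the bound on the dimension. If $T=A^{-1}$, then $N=I$ and $\mathcal Y^{(\ell+1)}=H\mathcal Y^{(\ell)}$. Since $H$ is invertible and $H\mathcal Z=\mathcal Z$, it follows that $\mathcal Y_j^{(\ell+1)}=H\mathcal Y_j^{(\ell)}$, that is, $\mathcal X_j^{(\ell+1)}=A^{-1}M\mathcal X_j^{(\ell)}$.

For general $T$, the map $x\mapsto y=A^{1/2}x$ turns $A$-angles into Euclidean angles. It sends $A^{-1}Mx$ to $Hy$, and it sends $x_j^{(\ell)}$ to a Ritz vector for the smallest Ritz value of $H$ in $\mathcal Y_j^{(\ell)}$. Thus (1.4) is (3.2), and (3.3) holds. We insert the identity

$$\frac{\mu_k-\vartheta^{-1}}{\vartheta^{-1}-\mu_{i+1}}=\frac{\lambda_{i+1}}{\lambda_k}\cdot\frac{\vartheta-\lambda_k}{\lambda_{i+1}-\vartheta}\qquad(0<\vartheta<\lambda_{i+1})\tag{3.5}$$

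with $k=m$ on both sides of (3.3). Cancelling $\lambda_{i+1}/\lambda_m$ and using $\mu_{i+1}/\mu_m=\lambda_m/\lambda_{i+1}$ completes the proof. □

*Remark 3.5.* In [11], the vector $x$ in (1.4) is a particular element of $\mathcal X_j^{(\ell)}\setminus\{0\}$, obtained from the step with $T=A^{-1}$. Theorem 3.4 admits every element of this set and so includes that choice. As in [11], the condition (1.4) is a hypothesis. We do not claim that $\widetilde\gamma$ can be replaced by $\|I-TA\|_A$.

## 4. Conclusion

The cluster robust estimate of Zhou and Neymeyr follows, under their assumptions, from the Courant–Fischer principle and two elementary lemmas. Lemma 2.1, applied to whole vectors, gives the preservation of the dimension and the monotonicity of the Ritz values. Applied to the lower spectral component alone, it leads to the inequality $|w_-|\le\sigma|w_+|$ of Lemma 2.3, which contains the convergence factor. This inequality takes the place of the constrained optimization and the two-dimensional analysis, both for the cluster robust estimate (1.5) and for the classical estimate (1.2).
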